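\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\setR}{\mathbb R}
\newcommand{\bD}{\mathbf D}
\newcommand{\Loss}{\mathcal L}
\DeclareMathOperator{\Sign}{Sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{One Identity and One Inequality:\\
Short Proofs for Scoring from Comparisons and Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much analysis does it take to show that ratings and comparisons
can be safely combined?
Fageot, Grossglauser, Hoang, Tacchi-B\'enard and Villemaud proved that
their model SCoRa, which learns from both signals,
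is a flexible generalized Bradley--Terry model.
They deduced that its maximum a posteriori (MAP) estimator
is monotone and resilient.
We give shorter, self-contained proofs of the theorem and of these guarantees.
The theorem follows from one identity between scores,
with no computation of a loss.
The guarantees follow from one inequality describing a single edit of the data,
with no differentiation of the estimator and no Hessian inversion.
\end{abstract}

\section{Introduction}

Recommendation and alignment systems often hold two kinds of human feedback:
ratings of single items and comparisons of pairs.
The SCoRa model of \citet{scora} turns both into one vector of scores.
For users to trust these scores,
a more favorable judgment should move them in the corresponding direction,
and no single judgment should move them far.

The theory of SCoRa has two stages.
Its main theorem \citep[Theorem~2.5]{scora} represents SCoRa
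as a comparison-only model,
called a flexible generalized Bradley--Terry (GBT) model.
Six lemmas on the latter then yield the properties of SCoRa.

So, \emph{how much of this work is needed?}
We show that it suffices to check that the two models have the same scores,
and then to take one inner product (Table~\ref{tab:proofs}).

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{6cm}|p{4.8cm}|}
\hline
\textbf{Result} & \textbf{\citet{scora}} & \textbf{This paper}\\
\hline
\textbf{Main theorem}
& Expand and match the two negative log-posteriors
& The score identity \eqref{eq:identity}\\
\hline
\textbf{Monotonicity}
& Differentiate the MAP along a path of datasets and invert the Hessian
& The sign in inequality \eqref{eq:key}\\
\hline
\textbf{Update direction}
& Combine monotonicity with a zero-update lemma
& The sign in inequality \eqref{eq:key}\\
\hline
\textbf{Resilience}
& Bound the gradient over three classes of edits and use strong convexity
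& Cauchy--Schwarz in \eqref{eq:key}\\
\hline
\end{tabular}
\caption{What each proof requires.}
\label{tab:proofs}
\end{table}

\paragraph{Related works.}
The closest work is \citet{scora},
which contains the only earlier proof of the theorem that we know of.
The models, the results we reprove,
and the construction that turns the rating threshold into an extra entity
are all theirs.
A similar device is the calibration label of \citet{furnkranz}.
Earlier joint models of ratings and comparisons
are due to \citet{ye} and \citet{perez}.

GBT models were introduced by \citet{gbt},
who proved monotonicity, an update rule and resilience without embeddings.
Embeddings were added by \citet{lineargbt}.
Those two papers study the monotonicity of individual scores,
a more demanding property that we do not address.
Monotonicity of score differences is proved for general convex losses by
\citet[Theorem~3]{bareilles}, through the implicit function theorem.

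Our inequality is an instance of the standard stability argument
for regularized learning \citep{bousquet},
in the gradient form used by
\citet[Lemma~1 of the arXiv version]{chaudhuri}.
The resilience proof of \citet{scora} rests on the same principle.
Reading the direction of a response directly from optimality
is also classical in economics \citep{samuelson}.
We claim neither idea.
Our observation is that, for SCoRa, the sign information discarded
in the stability argument already proves monotonicity and the update rule.

\paragraph{Contributions.}
First, we prove the main theorem in its full formal sense,
covering the law of the data, the posterior and the MAP.
The theorem lies close to the definitions,
and its extra entity is essentially forced (Remark~\ref{rem:forced}).
We therefore keep the construction and simplify the verification,
which no longer uses the form of the loss or of the prior.

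Second, we derive monotonicity, the update rule and resilience
from one short lemma. This is where most of the saving lies.

Third, we note that the update rule for comparisons needs
distinct embeddings, a hypothesis missing from its original statement,
and that the factor $4$ in the resilience bound is optimal.

\paragraph{Structure.}
Section~\ref{sec:model} recalls the two models and states the theorem.
Section~\ref{sec:property} states the guarantees,
and Section~\ref{sec:conclusion} sums up.
The theorem is proved in Appendix~\ref{app:reduction}
and the guarantees in Appendix~\ref{app:guarantees}.
No proof relies on a result from the works cited above.

\section{The SCoRa Model}
\label{sec:model}

\subsection{Comparisons, Ratings, and Root Laws}

Entities are indexed by $[A]=\{1,\dots,A\}$,
and their embeddings $x_a$ are the columns of $x\in\setR^{D\times A}$.
The latent variables are a vector $\beta\in\setR^D$
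and a threshold $\theta_0\in\setR$.
The scores are $\theta=x^\top\beta\in\setR^A$,
and we write $\theta_{ab}=\theta_a-\theta_b$ for $a,b\in\{0,\dots,A\}$.
A dataset $\bD$ consists of a finite list of comparisons $(b,c,r)$
and a finite list of ratings $(a,t)$,
where $a,b,c\in[A]$, $b\ne c$ and $r,t\in\setR$.

A \emph{root law} is a probability measure $h$ on $\setR$
whose exponential moments are all finite.
It assigns to each score difference $s\in\setR$
the following probability density with respect to $h$:
\[
  p_h(r\mid s)=\exp\big(rs-\Phi_h(s)\big),
  \qquad
  \Phi_h(s)=\log\int e^{rs}\,dh(r).
\]

\begin{definition}[SCoRa model]
Fix $x$, root laws $f,g$ and variances $\sigma_\beta^2,\sigma_0^2>0$.
The prior on $(\beta,\theta_0)$ is the centered Gaussian with covariance
$\operatorname{diag}(\sigma_\beta^2I_D,\sigma_0^2)$.
Given $(\beta,\theta_0)$, the observed values are independent,
with density $p_f(r\mid\theta_{bc})$ for a comparison $(b,c,r)$
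and $p_g(t\mid\theta_{a0})$ for a rating $(a,t)$.
\end{definition}

The MAP $(\beta^*,\theta_0^*)$ maximizes the posterior density given $\bD$.
We put $\theta^*=x^\top\beta^*$ and
$\sigma_{\max}^2=\max\{\sigma_\beta^2,\sigma_0^2\}$.

\subsection{Flexible GBT Model and MAP Estimation}

\begin{definition}[Flexible GBT model]
Finitely many entities have embeddings $z_a$, the columns of a matrix $z$,
and $z_{ab}=z_a-z_b$.
The latent vector $w$ has prior $\mathcal N(0,\Sigma)$,
with $\Sigma$ positive definite, and the scores are $z^\top w$.
A dataset is a finite list of records $(a,b,r,h)$,
each with its own root law $h$.
Given $w$, the values are independent,
with densities $p_h(r\mid z_{ab}^\top w)$.
\end{definition}

Up to a constant, the negative log-posterior of this model is
\[
  \Loss(w\mid\bD)=\tfrac12\,w^\top\Sigma^{-1}w
  +\sum_{(a,b,r,h)\in\bD}\big[\Phi_h(z_{ab}^\top w)-r\,z_{ab}^\top w\big].
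\]

\begin{proposition}
\label{prop:basic}
The mean and variance of $p_h(\cdot\mid s)$ are $\Phi_h'(s)$ and $\Phi_h''(s)$.
In particular, $\Phi_h'$ is nondecreasing.
The loss has a unique minimizer $w^*(\bD)$, which is a zero of
\begin{equation}
\label{eq:gradient}
  \nabla\Loss(w\mid\bD)=\Sigma^{-1}w
  +\sum_{(a,b,r,h)\in\bD}\big[\Phi_h'(z_{ab}^\top w)-r\big]z_{ab}.
\end{equation}
\end{proposition}

\begin{proof}
Finite exponential moments allow differentiation under the integral. This gives
\[
  \Phi_h'(s)=\int r\,p_h(r\mid s)\,dh(r),
  \qquad
  \Phi_h''(s)=\int r^2\,p_h(r\mid s)\,dh(r)-\Phi_h'(s)^2\ge0.
\]
The loss is thus a positive definite quadratic form
plus a differentiable convex function.
It therefore has a unique minimizer, where its gradient vanishes.
\end{proof}

We can now state the main theorem.

\begin{theorem}[{\citealp[Theorem~2.5]{scora}}]
\label{thm:main}
For every SCoRa model, there exist a flexible GBT model
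with one more entity and one more embedding dimension,
a linear bijection $(\beta,\theta_0)\mapsto w$,
and an injection $\bD\mapsto\tilde\bD$ between datasets,
under which the two models have
\begin{enumerate}
\item[(i)] the same scores, the extra entity having score $\theta_0$;
\item[(ii)] the same prior, and the same law of the data
given the latent variables;
\item[(iii)] the same posterior and the same MAP, for every dataset.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:reduction}.
The choice of model, the bijection and the injection
are the maps called $H_1$, $H_2$ and $H_3$
in the formal statement of \citet[Appendix~A.1]{scora}.
With Proposition~\ref{prop:basic},
the theorem shows that the SCoRa MAP exists and is unique.

\begin{remark}
\label{rem:forced}
If $g$ is not a point mass, then $\Phi_g''>0$,
so the law $p_g(\cdot\mid s)$ determines $s$.
Any representation that keeps the scores and rewrites a rating $(a,t)$
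as a record $(a,o,t,g)$ must therefore give $o$ the score $\theta_0$.
\end{remark}

\section{Monotonicity and Resilience of SCoRa}
\label{sec:property}

The statements below cover all the results of \citet[Section~3]{scora}.
Their proofs are in Appendix~\ref{app:guarantees}.

\subsection{Basic Properties}

\begin{proposition}[Moments and threshold]
\label{prop:threshold}
Given $(\beta,\theta_0)$, a comparison of $b$ with $c$
has mean $\Phi_f'(\theta_{bc})$ and variance $\Phi_f''(\theta_{bc})$,
and a rating of $a$
has mean $\Phi_g'(\theta_{a0})$ and variance $\Phi_g''(\theta_{a0})$.
If $x=I_A$, then
$\theta_0^*=-(\sigma_0^2/\sigma_\beta^2)\sum_{a\in[A]}\theta_a^*$.
\end{proposition}

\subsection{Monotonicity and Update Properties}

\begin{proposition}[Pairwise monotonicity]
\label{prop:monotone}
Raising the value of a comparison $(b,c,r)$ does not decrease $\theta_{bc}^*$.
Raising the value of a rating $(a,t)$ does not decrease $\theta_{a0}^*$.
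\end{proposition}

We use the convention $\Sign(0)=0$.

\begin{proposition}[Direction of an update]
\label{prop:update}
If $\bD'$ is $\bD$ with one more comparison $(b,c,r)$, and $x_b\ne x_c$, then
\[
  \Sign\big(\theta_{bc}^*(\bD')-\theta_{bc}^*(\bD)\big)
  =\Sign\big(r-\Phi_f'(\theta_{bc}^*(\bD))\big).
\]
If $\bD'$ is $\bD$ with one more rating $(a,t)$, then
\[
  \Sign\big(\theta_{a0}^*(\bD')-\theta_{a0}^*(\bD)\big)
  =\Sign\big(t-\Phi_g'(\theta_{a0}^*(\bD))\big).
\]
\end{proposition}

The hypothesis $x_b\ne x_c$ does not appear in
\citet[Proposition~3.5]{scora}, but it cannot be dropped.
If $x_b=x_c$, then $\theta_{bc}^*=0$ for every dataset.
For $f$ uniform on $\{-1,1\}$ and $r=1$,
the first identity would then read $0=1$.

\subsection{Resilience Properties}

Let $R_{\max}$ and $T_{\max}$ be the suprema of $|r|$
over the supports of $f$ and $g$.
As in the original proof, resilience concerns datasets
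whose values lie in these supports,
and an \emph{edit} adds an observation, removes one,
or changes the value of one.
Let $\Delta(\bD,\bD')$ be the least number of edits
leading from $\bD$ to $\bD'$.
Write $\|x\|_2$ for the operator norm
and $\|x\|_{2,\infty}=\max_a\|x_a\|_2$.

\begin{proposition}[Lipschitz resilience]
\label{prop:resilience}
Let $L=4\sigma_{\max}^2\max\{R_{\max},T_{\max}\}\max\{1,\|x\|_{2,\infty}\}$.
Any two datasets satisfy
\[
  \|\theta^*(\bD)-\theta^*(\bD')\|_2\le L\|x\|_2\,\Delta(\bD,\bD'),
  \qquad
  |\theta_0^*(\bD)-\theta_0^*(\bD')|\le L\,\Delta(\bD,\bD'),
\]
the bounds being vacuous when $L=\infty$.
\end{proposition}

\begin{remark}
The factor $4$ cannot be lowered.
Take $D=1$, $x=(1,-1)$, $\sigma_\beta=\sigma_0=\sigma$,
and $f=g$ uniform on $\{-1,1\}$, so that $L=4\sigma^2$ and $\Phi_f'=\tanh$.
The datasets $\{(1,2,1)\}$ and $\{(1,2,-1)\}$ are one edit apart.
By \eqref{eq:gradient}, they give $\beta^*=\pm u$,
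where $u=2\sigma^2(1-\tanh 2u)$.
Their score vectors are thus at distance
$2u\|x\|_2=(1-\tanh 2u)\,L\|x\|_2$,
and $u\to0$ as $\sigma\to0$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

SCoRa is a flexible GBT model because the two models assign
the same root law and the same score difference to every observation.
Its estimator is monotone and resilient because one edit shifts the gradient
of a strongly convex loss along a single embedding difference.
The sign of the shift gives the direction in which that score difference moves,
and its size bounds how far the estimator moves.

\section*{Impact Statement}

This paper introduces no new algorithm.
Its aim is to make the guarantees of an existing one easier to audit.

\appendix

\section{Reduction of SCoRa to Flexible GBT}
\label{app:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add an entity named $0$, listed last, and set
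\begin{equation}
\label{eq:identity}
  w=\begin{pmatrix}\beta\\ \theta_0\end{pmatrix},
  \qquad
  z=\begin{pmatrix}x&0\\ 0&1\end{pmatrix},
  \qquad\text{so that}\qquad
  z^\top w=\begin{pmatrix}\theta\\ \theta_0\end{pmatrix}.
\end{equation}
This is (i). Give $w$ the prior of $(\beta,\theta_0)$.
Form $\tilde\bD$ by listing each comparison $(b,c,r)$ as $(b,c,r,f)$,
then each rating $(a,t)$ as $(a,0,t,g)$.
This map is injective,
since the ratings are exactly the records that involve entity $0$.

By \eqref{eq:identity}, each observation keeps its score difference.
It also keeps its root law, and hence its density.
In both models the observations are conditionally independent,
so the likelihood is the product of these same densities, which gives (ii).
Equal priors and equal likelihoods give (iii).
\end{proof}

The proof applies unchanged when each observation has its own root law
and $(\beta,\theta_0)$ has any positive definite covariance.
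It thus also gives the more general representation announced in
\citet[Remark~2.6]{scora}.

\section{Proofs of Section~\ref{sec:property}}
\label{app:guarantees}

\subsection{Effect of One Edit in Flexible GBT}

\begin{lemma}
\label{lem:edit}
Consider a flexible GBT model,
and let $\sigma^2$ be the largest eigenvalue of $\Sigma$.
Let $\bD'$ be obtained from $\bD$ in one of two ways:
\begin{itemize}
\item a record $(a,b,r,h)$ becomes $(a,b,r',h)$, and we set $\rho=r'-r$;
\item a record $(a,b,r',h)$ is added,
and we set $\rho=r'-\Phi_h'\big(z_{ab}^\top w^*(\bD)\big)$.
\end{itemize}
Then $\delta=w^*(\bD')-w^*(\bD)$ satisfies
\[
  \|\delta\|_2\le\sigma^2|\rho|\,\|z_{ab}\|_2,
  \qquad\text{and}\qquad
  \Sign(z_{ab}^\top\delta)=\Sign(\rho)\ \text{ if } z_{ab}\ne0.
\]
\end{lemma}

\begin{proof}
Put $w=w^*(\bD)$.
By \eqref{eq:gradient}, the edit changes the gradient at $w$
from $0$ to $-\rho z_{ab}$.
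The new gradient vanishes at $w+\delta$, so
\begin{equation}
\label{eq:shift}
  \rho\,z_{ab}=\nabla\Loss(w+\delta\mid\bD')-\nabla\Loss(w\mid\bD').
\end{equation}
Take the inner product with $\delta$.
On the right, the prior contributes $\delta^\top\Sigma^{-1}\delta$.
A record of $\bD'$ with root law $k$,
whose score difference moves from $s$ to $s'$,
contributes $(\Phi_k'(s')-\Phi_k'(s))(s'-s)$.
This is nonnegative because $\Phi_k'$ is nondecreasing. Hence
\begin{equation}
\label{eq:key}
  \rho\,z_{ab}^\top\delta
  \;\ge\;\delta^\top\Sigma^{-1}\delta
  \;\ge\;\|\delta\|_2^2/\sigma^2.
\end{equation}
Cauchy--Schwarz gives the norm bound. In particular, $\rho=0$ forces $\delta=0$.
If $\rho z_{ab}\ne0$, then $\delta\ne0$ by \eqref{eq:shift},
and so $\rho\,z_{ab}^\top\delta>0$ by \eqref{eq:key}.
\end{proof}

\subsection{The SCoRa Case
(Propositions~\ref{prop:threshold}--\ref{prop:resilience})}

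By Theorem~\ref{thm:main}, we may work in the model \eqref{eq:identity}.
There $\sigma^2=\sigma_{\max}^2$ and $z_{ab}^\top w^*=\theta_{ab}^*$.
A comparison has $z_{bc}=(x_b-x_c,\,0)$,
and a rating has $z_{a0}=(x_a,\,-1)\ne0$.

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
The moments are given by Proposition~\ref{prop:basic}.
If $x=I_A$, then $z=I_{A+1}$, so the coordinates of each $z_{ab}$ sum to zero.
Summing the coordinates of \eqref{eq:gradient} at $w^*$ leaves
$\sum_{a\in[A]}\theta_a^*/\sigma_\beta^2+\theta_0^*/\sigma_0^2=0$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:monotone} and~\ref{prop:update}]
These are the sign statement of Lemma~\ref{lem:edit},
for a changed record and for an added record respectively.
The only remaining case is $x_b=x_c$ in Proposition~\ref{prop:monotone},
where $\theta_{bc}^*$ is always zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resilience}]
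Let $M=\max\{R_{\max},T_{\max}\}$, which we may assume finite.
Observed values lie in $[-M,M]$,
and so do the means $\Phi_f'(s)$ and $\Phi_g'(s)$.
Thus $|\rho|\le2M$ in Lemma~\ref{lem:edit},
while $\|z_{ab}\|_2\le2\max\{1,\|x\|_{2,\infty}\}$.
A change or an addition therefore moves $w^*$ by at most $L$.
So does a removal, which is an addition read backwards.
Summing along a shortest sequence of edits shows that
$w^*=(\beta^*,\theta_0^*)$ moves by at most $L\,\Delta(\bD,\bD')$.
Both bounds follow, since $\theta^*=x^\top\beta^*$.
\end{proof}

\end{document}
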